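# APPROXIMATING MINIMUM MULTICUT WITHIN O(log k) IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for the minimum multicut problem in undirected graphs with $n$ vertices, $m$ edges, arbitrary nonnegative capacities and $k$ terminal pairs. It takes $(n+m+k)\log^{O(1)}n$ arithmetic steps, and with high probability it returns a multicut of capacity $O(\log k)$ times the minimum. This is the ratio of Garg, Vazirani and Yannakakis, which remains the best known in polynomial time. Earlier fast algorithms with this ratio first approximate a maximum multicommodity flow. The fastest take $(m+k)^{1+\delta}$ time and lose a further factor $2^{\mathrm{poly}(1/\delta)}$. We replace the $k$ commodities by one flow with values in $\mathbf R^{O(\log n)}$, and extract paths from it by a random walk with momentum.

The same time bound follows for an $O(\log n)$-approximation of weighted correlation clustering.

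**Key words.** multicut, multicommodity flow, approximation algorithm, nearly linear time, correlation clustering

**AMS subject classifications.** 68Q25, 68W20, 68W25, 90C27, 90C35

## 1. Introduction.

An instance of the *minimum multicut* problem is an undirected graph $G=(V,E)$ with capacities $u\ge0$ and $k\ge2$ pairs $(s_j,t_j)$ of distinct vertices. A *multicut* is a set of edges that meets every path from $s_j$ to $t_j$, for every $j$. We write OPT for the least capacity of a multicut. The linear programming relaxation of this problem is dual to the *maximum multicommodity flow* problem.

We seek the best known approximation ratio in about the time needed to read the input. We assume that $G$ is connected, adding edges of capacity zero if necessary, and that no edge or pair is repeated. We write $\mathcal O^*(f)$ for $f\log^{O(1)}n$. "With high probability" means with probability $1-n^{-c}$, for any chosen constant $c$. Real arithmetic, elementary functions and samples from standard distributions count as single steps.

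Garg, Vazirani and Yannakakis [13] round the relaxation by region growing and obtain the ratio $O(\log k)$. Their rounding is fast, so later work has concentrated on the flow problem. Garg and Könemann [12] approximate it in $\mathcal O^*(km^2)$ time. Fleischer [11] removes the factor $k$, and names faster multicut algorithms as one motivation. Mądry [19] reduces the time to $\mathcal O^*(mn)$.

Faster algorithms have given up some of the ratio. For unit capacities, Chuzhoy [9] comes close to linear time with a polylogarithmic ratio. Length-constrained expanders give a $2^{\mathrm{poly}(1/\delta)}$-approximation of the flow problem in $(m+k)^{1+\delta}$ time [15, 16]; see [1, Section 10.1] for the combination with region growing. In nearly linear time, one can solve the problem on a tree that approximates the cuts of $G$. The tree of [20, 22] gives the ratio $O(\log^4n)$. Work on such trees continues (see, e.g., [27]), but we know of no nearly linear construction that reaches $O(\log n)$.

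| method | ratio | time |
|---|---|---|
| Fleischer [11], with [13] | $O(\log k)$ | $\mathcal O^*(m^2)$ |
| Mądry [19], with [13] | $O(\log k)$ | $\mathcal O^*(mn)$ |
| length-constrained expanders [15, 16], with [13] | $2^{\mathrm{poly}(1/\delta)}\log k$ | $\mathcal O^*((m+k)^{1+\delta})$ |
| cut-approximating trees [20, 22] | $\log^{O(1)}n$ | $\mathcal O^*(m+k)$ |
| **this paper** | $O(\log k)$ | $\mathcal O^*(m+k)$ |

FIG. 1.1. *Algorithms for undirected multicut. Earlier bounds are quoted for polynomially bounded capacities.*

We obtain the ratio $O(\log k)$, with an absolute constant, in $\mathcal O^*(m+k)$ time for arbitrary capacities (Theorem 6.4). To our knowledge this is the first nearly linear time algorithm with this ratio, even for unit capacities. The algorithm is randomized, and its polylogarithmic factors are large. Its guarantee is relative to OPT. Unlike [13], we do not compare the output with the maximum multicommodity flow.

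The ratio is a product of two factors $\sqrt{\log k}$. For a map $F$ from $V$ to a Euclidean space, let
$$\mathrm{cost}(F)=\sum_{xy\in E}u(xy)\,|F(x)-F(y)|.$$
If $F$ puts every pair at distance at least 1, the random ball partition of Charikar et al. [5] gives a multicut of capacity $O(\sqrt{\log k})\,\mathrm{cost}(F)$. Section 3 shows how to obtain this bound in nearly linear time.

It remains to find an $F$ of cost $O(\sqrt{\log k})\,\mathrm{OPT}$. Once each pair is given a direction in which it must be separated, this is a convex problem. Its dual is a vector-valued flow, of the kind studied by Kelner, Miller and Peng [17]. If the directions are poor, this flow is large. Section 4 turns a large vector flow into ordinary flow paths, which show how the directions should change. Section 5 samples enough information about these paths in nearly linear time. Section 6 updates the directions by the matrix multiplicative weights method of Arora and Kale [2].

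The walk in Section 4 does the work of the chaining arguments of Arora, Rao and Vazirani [3] and Sherman [24]. Its reflection rule comes from the bouncy particle sampler [4, 21]. Embeddings that separate all pairs of one scale with loss $\sqrt{\log k}$ were obtained in polynomial time by Chawla, Gupta and Räcke [6].

## 2. Flows from potentials.

Until Section 6.2, capacities are integers between 1 and $n^{O(1)}$. For $S\subseteq V$, let $u(S)$ be the capacity of the edges leaving $S$.

A *flow* assigns a number or a vector $f(x,y)=-f(y,x)$ to each edge $xy$. Its net outflow at $x$ is $\partial f(x)$. For every *potential* $\psi$ on $V$,
$$\langle\psi,\partial f\rangle=\sum_{xy\in E}\langle f(x,y),\psi(x)-\psi(y)\rangle. \tag{2.1}$$
A *supply* is a vector $b\in\mathbf R^V$ with sum zero, and $b(S)=\sum_{x\in S}b(x)$.

A *demand* $H$ is a nonnegative weighting of pairs of vertices. We write $H(S)$ for the weight of the pairs that $S$ separates. For a partition $\mathcal P$ of $V$, we write $H(\mathcal P)$ and $u(\mathcal P)$ for the weight and the capacity between different parts. A demand has *congestion* $R$ if it can be routed as a multicommodity flow within the capacities $Ru$. In that case $H(S)\le Ru(S)$ and $H(\mathcal P)\le Ru(\mathcal P)$.

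We use the hierarchical decomposition of Räcke, Shah and Täubig [22], with Peng's approximate maximum flow algorithm [20, Theorem 3.3 and Corollary 3.4].

THEOREM 2.1 ([20, 22]). *For some $\gamma=\mathcal O^*(1)$, one can compute in $\mathcal O^*(m)$ time, with high probability, a laminar family $\mathcal C$ of nonempty proper subsets of $V$ with the following properties.*

*(i) It contains all singletons, and each vertex lies in at most $\gamma$ of its members.*

*(ii) If a supply $b$ has $|b(C)|\le u(C)$ for all $C\in\mathcal C$, then there is a flow with $\partial f=b$ and $|f|\le\gamma u$. It can be found in $\mathcal O^*(m)$ time.*

We also use dynamic trees [26]. In $\mathcal O^*(m)$ time they cancel the cycles of a scalar flow, and list the ends and weights of $O(m)$ paths that decompose it, as in [18].

Our first lemma is a crude form of the primal-dual algorithm for multicut on trees [14].

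LEMMA 2.2. *Given a set $J$ of the pairs and $Y>0$, we can find in $\mathcal O^*(m+k)$ time either*

- *an edge set of capacity at most $Y$ that separates all pairs in $J$, or*
- *a demand $d$ on $J$ of total weight $Y$, with $d(C)\le2\gamma u(C)$ for all $C\in\mathcal C$.*

*Proof.* Take the pairs of $J$ in turn. Raise $d_j$ from zero until some $C\in\mathcal C$ that separates the pair is *tight*, meaning $d(C)=2\gamma u(C)$. A pair is separated by at most $2\gamma$ members of $\mathcal C$, so the capacities of the tight sets sum to at most $\sum_jd_j$. If $\sum_jd_j\le Y$, return the edges leaving the tight sets. Otherwise scale $d$ down. □

The next lemma lets us ignore flow conservation when we build a flow. It suffices to satisfy one inequality for each of a few potentials. This use of $\mathcal C$ follows Sherman [25].

LEMMA 2.3. *Let $K,\rho\ge1$ be $\mathcal O^*(1)$. Let $G_1,\dots,G_K$ be copies or contractions of $G$, with families $\mathcal C_i$ from Theorem 2.1. Suppose that in each round we announce a real potential $\psi_i$ on each $G_i$, and receive supplies $b_i$ and flows $f_i$ such that*
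$$|b_i(C)|\le\rho u(C)\ \ (C\in\mathcal C_i),\qquad |f_i|\le\rho u,\qquad \sum_i\langle\psi_i,b_i\rangle\le\sum_i\langle\psi_i,\partial f_i\rangle. \tag{2.2}$$
*We can choose the potentials so that after $\mathcal O^*(1)$ rounds we obtain flows $f_i'$ with $\partial f_i'=\bar b_i$ and $|f_i'-\bar f_i|\le u/K$. Here bars denote averages over the rounds. Our own work takes $\mathcal O^*(m)$ time.*

*Proof.* The *residual* of a round at $(i,C)$ is $(b_i-\partial f_i)(C)/u(C)$. It lies in $[-2\rho,2\rho]$. Let $\sigma_{i,C}$ be the sum of the residuals so far, let $\eta=1/(8\rho^2\gamma K)$, and announce
$$\psi_i=\sum_{C\in\mathcal C_i}\sinh(\eta\sigma_{i,C})\,\mathbf 1_C/u(C).$$
For $|h|\le1$ we have $\cosh(a+h)\le(1+h^2)\cosh a+h\sinh a$. By (2.2), a round therefore multiplies $\sum_{i,C}\cosh(\eta\sigma_{i,C})$ by at most $1+4\eta^2\rho^2$. This sum starts below $2nK$. After $T=\lceil2\gamma K\ln(4nK)/\eta\rceil$ rounds,
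$$\frac{|\sigma_{i,C}|}T\le\frac{\ln(4nK)}{\eta T}+4\eta\rho^2\le\frac1{\gamma K}.$$
Route $\bar b_i-\partial\bar f_i$ by Theorem 2.1 and add the result to $\bar f_i$. □

## 3. Rounding a Euclidean embedding.

The partition of [5] repeatedly removes all points in a random ball. Finding these points is expensive in logarithmic dimension. We remove only one connected component of the ball, which graph search can find. Starting the search at a random vertex favors large components. A random cutoff, like the one in [7], cancels this bias and also bounds the work.

In Figure 3.1, $\deg(K)$ is the sum of the degrees in $G$ of the vertices of $K$, and $B_x$ is the ball of radius $1/5$ about $F(x)$.

```
Input:  graph G, map F : V → R^p
Output: a partition of V

W ← V
while W is not empty
    pick x in W with probability deg(x)/deg(W)
    pick c uniformly from B_x, and θ uniformly from (0,1)
    search for the component K of x in G[{y in W : c in B_y}],
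        giving up once the degrees of the vertices found sum to more than 1/θ
    if the search finished, output K and set W ← W \ K
end while
```

FIG. 3.1. *Ball partition by local search.*

LEMMA 3.1. *For $p=\mathcal O^*(1)$, the algorithm in Figure 3.1 takes expected time $\mathcal O^*(m)$. The image of each part has diameter at most $2/5$. An edge $xy$ is cut with probability at most $10\sqrt p\,|F(x)-F(y)|$.*

*Proof.* The diameter bound is immediate. Let $\beta$ be the volume of a ball of radius $1/5$. In one iteration, the density of choosing the center $c$ and removing a given one of its components $K$ is
$$\frac{\deg K}{\deg W}\cdot\frac1\beta\cdot\frac1{\deg K}=\frac1{\beta\deg W}.$$
This is the same for all $c$ and $K$. In particular, each vertex of $W$ is removed with probability $1/\deg W\ge1/(2m)$, so the expected number of iterations is $O(m\log n)$. An iteration costs $\mathcal O^*(\min\{1/\theta,2m\})$, which has expectation $\mathcal O^*(1)$. Wald's identity gives the time bound.

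Suppose both ends of the edge $xy$ are in $W$. If $c\in B_x\cap B_y$, they lie in the same component. Hence, given that an iteration removes at least one of them, it removes exactly one with probability
$$\mathrm{vol}(B_x\triangle B_y)/\mathrm{vol}(B_x\cup B_y).$$
A line parallel to $F(x)-F(y)$ meets $B_x\setminus B_y$ in length at most $|F(x)-F(y)|$. The volume of the unit ball of $\mathbf R^{p-1}$ is at most $\sqrt p$ times that of the unit ball of $\mathbf R^p$. Thus $\mathrm{vol}(B_x\setminus B_y)\le5\sqrt p\,\beta\,|F(x)-F(y)|$, and the bound follows. □

THEOREM 3.2. *Given $F:V\to\mathbf R^q$ with $q=\mathcal O^*(1)$, we can find in expected time $\mathcal O^*(m+k)$ an edge set of expected capacity $O(\sqrt{\log k})\,\mathrm{cost}(F)$ that separates every pair with $|F(s_j)-F(t_j)|\ge1$.*

*Proof.* Apply a random Gaussian map to dimension $p=O(\log k)$, scaled to preserve squared lengths in expectation. With probability at least $3/4$, each of the $k$ pairs keeps half of its distance. With probability at least $3/4$, the cost grows by a factor of at most 4. Repeat until both hold, and apply Lemma 3.1. □

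## 4. Vector flows.

Throughout Sections 4 and 5, fix a number $1\le Y\le n^{O(1)}$ and a map $\phi$ from $V$ to the unit sphere of $\mathbf R^q$, where $q=O(\log n)$. Call pair $j$ *spread* if $|\phi(s_j)-\phi(t_j)|\ge1/2$. For a spread pair, let $z_j$ be the unit vector in the direction $\phi(s_j)-\phi(t_j)$.

### 4.1. An embedding or a flow.

LEMMA 4.1. *In $\mathcal O^*(m+k)$ time we can find one of the following.*

*(a) A map $F:V\to\mathbf R^q$ with $\mathrm{cost}(F)\le Y$, and an edge set of capacity at most $Y$ that separates every spread pair with $|F(s_j)-F(t_j)|<1$.*

*(b) Weights $d_j\ge0$ on the spread pairs with sum $Y$, and an $\mathbf R^q$-valued flow $f$ with $|f(e)|\le2u(e)$ for all $e$ and*
$$\partial f=\sum_jd_jz_j(\mathbf 1_{s_j}-\mathbf 1_{t_j}).$$

*Proof.* Apply Lemma 2.3 to $q$ copies of $G$, with $\rho=2\gamma$. The potentials of a round form a map $\psi:V\to\mathbf R^q$. Put $\tau=\mathrm{cost}(\psi)/Y$. Let $J$ be the set of spread pairs with $\langle z_j,\psi(s_j)-\psi(t_j)\rangle\le\tau$, and apply Lemma 2.2 to $J$ and $Y$.

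Suppose it returns an edge set. If $\tau>0$, then (a) holds with $F=\psi/\tau$. If $\tau=0$, then $\psi$ is constant and $J$ contains all spread pairs, so (a) holds with $F=0$.

Otherwise it returns a demand $d$. Respond with the supplies $b=\sum_jd_jz_j(\mathbf 1_{s_j}-\mathbf 1_{t_j})$. Let $f(x,y)$ have length $u(xy)$ and direction $\psi(x)-\psi(y)$, or be zero if this difference is zero. By (2.1),
$$\langle\psi,b\rangle\le\tau Y=\mathrm{cost}(\psi)=\langle\psi,\partial f\rangle,$$
so (2.2) holds. If every round is of this kind, the averaged weights and the corrected flow satisfy (b). □

### 4.2. A walk with momentum.

Assume outcome (b) from here to the end of Section 5. Cancel the cycles in each coordinate of $f$. This does not increase any $|f(e)|$.

For each $j$ with $d_j>0$, create two *terminals*, one at $s_j$ with direction $z_j$ and one at $t_j$ with direction $-z_j$. Both have weight $d_j$. We write $\mu_a$ and $z_a$ for the weight and direction of a terminal $a$, and evaluate functions on $V$ at the vertex where $a$ sits. Let $\mu(S)$ be the weight of the terminals in $S$, so that $\mu(V)=2Y$. Since $\phi$ has unit length, a terminal $a$ of pair $j$ satisfies
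$$\langle z_a,\phi(a)\rangle=\tfrac12|\phi(s_j)-\phi(t_j)|\ge\tfrac14. \tag{4.1}$$

A vertex $x$ has one *exit* for each edge $xy$, with vector $f(x,y)$, and one for each terminal $a$ at $x$, with vector $-\mu_az_a$. The vectors of the exits at $x$ sum to zero. For $g\in\mathbf R^q$, let $\theta_g(x)$ be the sum of $\langle g,v\rangle^+$ over these vectors $v$.

A *state* is a terminal $a$ together with a *velocity* $g$ such that $\langle g,z_a\rangle>0$. One *step* from $(a,g)$ proceeds as follows.

1. Start at the vertex of $a$.
2. At the current vertex $x$, take the exit with vector $v$ with probability $\langle g,v\rangle^+/\theta_g(x)$. If it is an edge, cross it and repeat.
3. When the exit taken is a terminal $a'$, move to the state $(a',\,g-2\langle g,z_{a'}\rangle z_{a'})$.

Let $\Gamma$ be the standard Gaussian measure on $\mathbf R^q$. Define a measure on states by
$$\nu(a,dg)=\sqrt{2\pi}\,\mu_a\langle g,z_a\rangle^+\,\Gamma(dg).$$
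It gives mass $\mu_a$ to the terminal $a$.

LEMMA 4.2. *A step started from $\nu$ ends almost surely, and its final state has measure $\nu$. The visits to a vertex $x$ with velocity in $dg$ have measure at most $\sqrt{2\pi}\,\theta_g(x)\Gamma(dg)$. The crossings of an edge $e$ have measure at most $4u(e)$.*

*Proof.* Fix $g$, and omit the factor $\sqrt{2\pi}\,\Gamma(dg)$. The mass that starts at $x$ is $\iota(x)=\sum_{a\text{ at }x}\mu_a\langle g,z_a\rangle^+$. Let $M$ be the substochastic matrix of the moves along edges. The exit vectors at each vertex sum to zero, so $\theta_g=\iota+\theta_gM$. By induction, $\sum_{t\ge0}\iota M^t\le\theta_g$. This bounds the visits, and shows that the step ends almost surely.

It follows that the mass ending at $a'$ is at most $\mu_{a'}\langle g,-z_{a'}\rangle^+$. Since $\sum_a\mu_az_a=0$, these upper bounds add up to the starting mass. Hence all of them are attained. The reflection preserves $\Gamma$ and reverses the sign of $\langle g,z_{a'}\rangle$, so the final state has measure $\nu$.

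For fixed $g$, the mass crossing $e$ is at most $|\langle g,f(e)\rangle|$. Integrating against $\sqrt{2\pi}\,\Gamma$ gives $2|f(e)|\le4u(e)$. □

Let $N=\lceil40\sqrt{\ln3k}\,\rceil$ and $R=4N$. Start from $\nu$ and take a number of steps chosen uniformly from $\{1,\dots,N\}$. This defines a measure $\mathcal W$ on walks in $G$, each from a terminal $a$ to a terminal $a'$. By Lemma 4.2, both $a$ and $a'$ have measure $\mu$, and $\mathcal W$ puts load at most $Ru(e)$ on each edge $e$.

These walks travel far in the geometry of $\phi$. As long as a walk stays near its start, every reflection pushes its velocity in roughly the same direction. This cannot continue for long, because the distribution of the velocity does not change.

LEMMA 4.3. $\displaystyle\int|\phi(a)-\phi(a')|^2\,d\mathcal W\ge Y/25$.

*Proof.* Normalize $\nu$ to a probability measure, and let $(a_t,g_t)$ be the state after $t$ steps. Each $\xi_t=\langle g_t,z_{a_t}\rangle$ has density $\xi e^{-\xi^2/2}$ on $(0,\infty)$. So $\mathbf E\xi_t=\sqrt{\pi/2}$ and $\mathbf E\xi_t^2=2$. The reflection rule says that $g_t=g_{t-1}+2\xi_tz_{a_t}$.

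Put $\delta_t=(\mathbf E|\phi(a_t)-\phi(a_0)|^2)^{1/2}$. By (4.1), $\langle z_{a_t},\phi(a_0)\rangle\ge\frac14-|\phi(a_t)-\phi(a_0)|$. The Cauchy–Schwarz inequality then gives
$$\mathbf E\langle g_N-g_0,\phi(a_0)\rangle\ge2\sum_{t=1}^N\Big(\tfrac14\sqrt{\pi/2}-\sqrt2\,\delta_t\Big). \tag{4.2}$$

Let $h(g)=\max_a|\langle g,\phi(a)\rangle|$, a maximum over at most $2k$ terminals. A standard normal variable $Z$ has $\mathbf Ee^{Z^2/4}=\sqrt2$, so Jensen's inequality gives $\int h^2d\Gamma\le4\ln3k$. Given $a_t$, the density of $g_t$ with respect to $\Gamma$ has $L^2(\Gamma)$ norm $\sqrt\pi$. Hence $\mathbf Eh(g_t)\le4\sqrt{\ln3k}$ for every $t$.

The left side of (4.2) is therefore at most $8\sqrt{\ln3k}\le N/5$. So the average of the $\delta_t$ is at least $(\frac14\sqrt{\pi/2}-\frac1{10})/\sqrt2>0.15$, and the average of the $\delta_t^2$ exceeds $1/50$. The total mass of $\mathcal W$ is $2Y$. □

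## 5. Sampling the walks.

We need an explicit demand that behaves like the end points of $\mathcal W$. A sample that ends in a region of small capacity must have small weight. But many such samples may follow the same long route through edges of large capacity, each with its own velocity. Simulating all of them would be too slow.

We avoid this by moving each end of a walk to an *anchor*, a vertex that carries about as much flow as the busiest vertex on the walk, or more. A walk through busy vertices can then be sampled rarely and given a large weight.

Let $\kappa(x)$ be the sum of the lengths of the exit vectors at $x$.

LEMMA 5.1. *If $x\in S\subseteq V$, then $\kappa(x)\le4q(\mu(S)+u(S))$. In particular, $\kappa(x)\le8qY$.*

*Proof.* Each coordinate of $f$ is acyclic, so it decomposes into simple paths. A path through $x$ starts in $S$ or enters $S$. These paths therefore have weight at most $\mu(S)+2u(S)$, and each uses at most two edges at $x$. Sum over the $q$ coordinates and add the weight of the terminals at $x$. □

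Put $Z_0=V$ and $Z_i=\{x:\kappa(x)\ge2^i\}$ for $i\ge1$. Let $L=O(\log n)$ be the last index with $Z_L\neq\emptyset$. The *height* of a walk is the largest $i$ such that it visits $Z_i$. Set
$$\epsilon=\frac1{6000},\qquad R'=\frac R\epsilon+1,\qquad\rho=\frac{2\gamma(L+1)(R+2R')}\epsilon.$$
Call a set $S$ *crowded* if $\mu(S)>\rho u(S)$.

### 5.1. Choosing anchors.

We do not know the heights of the walks. We therefore choose levels that few walks of any low-congestion family can exceed. The guarantee resembles that of stable lotteries in committee selection [8].

LEMMA 5.2. *In $\mathcal O^*(m+k)$ time we can construct, for each terminal $a$, a distribution over a level $c\in\{0,\dots,L\}$ and an anchor $\hat a\in Z_c$. It can be sampled in $\mathcal O^*(1)$ time, and the following hold.*

*(i) Let $H_1$ be the demand that sends the weight $\mu_a$ from each terminal $a$ to its random anchor. It is given by an explicit list of $\mathcal O^*(m)$ pairs, and has congestion $R'$.*

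*(ii) Draw the level of the first terminal independently of the walk. The walks of $\mathcal W$ whose height exceeds this level have mass at most $4\epsilon Y$. The same holds for the last terminal.*

*Proof.* If $L=0$, give every terminal level 0 and its own vertex as anchor. Otherwise, for $1\le i\le L$, let $G_i$ be $G$ with $Z_i$ contracted to a vertex $o_i$. Represent each member of $\mathcal C_i$ by the side of its cut that avoids $o_i$. For each $i$, a vertex lies in at most $2\gamma$ of these sides. A terminal is *barred* from $i$ if it lies in a crowded one.

Apply Lemma 2.3 to $G_1,\dots,G_L$. In a round, shift each $\psi_i$ so that $\psi_i(o_i)=0$, and regard it as a function on $V$ that vanishes on $Z_i$. Define
$$l(xy)=\max_i|\psi_i(x)-\psi_i(y)|,\qquad\tau=\frac R{2\epsilon Y}\sum_eu(e)l(e).$$
Let $c(a)$ be the largest $i$ such that $\psi_i(a)\le\tau$ and $a$ is not barred from $i$. If there is none, let $c(a)=0$.

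Respond with the supplies $b_i=\sum_{a:c(a)=i}\mu_a(\mathbf 1_a-\mathbf 1_{o_i})$. On each edge with $l(e)>0$, choose one $i$ that attains the maximum. Let $f_i$ send $(R/\epsilon)u(e)$ along this edge toward the smaller value of $\psi_i$, and let the other flows be zero there. The barring rule gives $|b_i(C)|\le\rho u(C)$, and
$$\sum_i\langle\psi_i,b_i\rangle\le2Y\tau=\frac R\epsilon\sum_eu(e)l(e)=\sum_i\langle\psi_i,\partial f_i\rangle.$$
Thus (2.2) holds. The resulting flows satisfy $\sum_i|f'_i|\le R'u$.

The level of $a$ is $c(a)$ in a uniformly random round. Suppose it equals $i$. If $a$ sits in $Z_i$, its anchor is its own vertex. Otherwise take a path decomposition of $f'_i$, choose a path from the vertex of $a$ with probability proportional to its weight, and let $\hat a$ be the vertex at which it enters $Z_i$. This proves (i).

It suffices to prove (ii) for the levels of a single round. Suppose a walk with end $a$ visits $Z_i$, where $i>c(a)$. Then $\psi_i(a)>\tau$, or $a$ is barred from $i$.

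In the first case the walk has $l$-length greater than $\tau$. The total $l$-length of $\mathcal W$ is at most $R\sum_eu(e)l(e)=2\epsilon Y\tau$, so these walks have mass at most $2\epsilon Y$.

In the second case the walk crosses the boundary of a crowded side. The crowded sides have total capacity at most $2\gamma L\cdot2Y/\rho$. Multiplying by $R$ shows that these walks also have mass at most $2\epsilon Y$. □

### 5.2. The sampled demand.

For a demand $H$, let $Q(H)=\sum H(x,y)|\phi(x)-\phi(y)|^2$, summed over its pairs. Put $\alpha=2(R+4R')$. This number depends only on $k$, and is $O(\sqrt{\log k})$.

THEOREM 5.3. *Given outcome (b), we can compute a demand $H$ in expected time $\mathcal O^*(m+k)$ such that the following holds. For any partition $\mathcal P$ fixed in advance, with high probability $H$ has $\mathcal O^*(m)$ pairs and*

*(i) $Q(H)\ge Y/400$;*

*(ii) $H(\mathcal P)\le\alpha u(\mathcal P)+Y/6400$;*

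*(iii) $H(C)\le\mathcal O^*(1)\,u(C)$ for all $C\in\mathcal C$.*

*Proof.* Extend $\mathcal W$ to a measure $\mathcal W^+$ by drawing levels and anchors $(c,\hat a)$ and $(c',\hat a')$ independently for the two ends. Both ends have measure $\mu$, so the demand formed by the pairs $(\hat a,\hat a')$ has congestion $R+2R'$.

Call an outcome *good* if $c$ and $c'$ are both at least the height of the walk, and no crowded member of $\mathcal C$ separates $\hat a$ from $\hat a'$. The crowded members have total capacity at most $2\gamma Y/\rho$. With Lemma 5.2, this shows that the outcomes that are not good have mass at most $10\epsilon Y$.

Let $H_2^*$ be the demand formed by the anchor pairs of the good outcomes, and let $H^*=2H_1+H_2^*$. Then $H^*$ has congestion $\alpha/2$. We have
$$|\phi(a)-\phi(a')|^2\le3\big(|\phi(a)-\phi(\hat a)|^2+|\phi(\hat a)-\phi(\hat a')|^2+|\phi(\hat a')-\phi(a')|^2\big),$$
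and squared distances under $\phi$ are at most 4. So Lemma 4.3 gives
$$Q(H^*)\ge Y/75-40\epsilon Y=Y/150.$$

*The sample.* Let $w_i=2^i/(c_0q\ln n)$, for a large constant $c_0$. For each $0\le i\le L$, draw a Poisson process with intensity $\mathcal W^+/w_i$, restricted to good outcomes of height exactly $i$. Give each sampled anchor pair the weight $w_i$. Let $H_2$ be the resulting demand, and put $H=2H_1+H_2$. Then $\mathbf EH=H^*$.

We use the Chernoff bound for Poisson processes. If $Z$ is a sum over the samples of terms in $[0,B]$, then with high probability
$$\tfrac12\mathbf EZ-O(B\log n)\le Z\le2\,\mathbf EZ+O(B\log n).$$
By Lemma 5.1, every $w_i$ is at most $8Y/(c_0\ln n)$. For large $c_0$ this gives (i) and (ii).

For (iii), suppose $C\in\mathcal C$ separates a sampled pair of height $i$. Then $C$ is not crowded, and it contains an anchor that lies in $Z_i$. If $i\ge1$, Lemma 5.1 gives $2^i\le4q(\rho+1)u(C)$. The same inequality holds for $i=0$, because $u(C)\ge1$. So the Chernoff bound applies with $B=\mathcal O^*(1)\,u(C)$, and (iii) follows.

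*The running time.* To generate the process for height $i$, start a Poisson number of walks, with mean $\mu_a/w_i$, from each terminal $a$ outside $Z_{i+1}$. The initial velocity is Gaussian orthogonally to $z_a$, and has density $\xi e^{-\xi^2/2}$ along $z_a$. Abandon a walk when it reaches $Z_{i+1}$. For a walk that finishes, draw the anchors, and keep the outcome if it is good and has height $i$. A vertex $x\notin Z_{i+1}$ has $\mu(\{x\})\le\kappa(x)<2^{i+1}$, so only $\mathcal O^*(n)$ walks are started.

At a vertex $x$, choose the exit by rejection. Propose the exit with vector $v$ with probability $|v|/\kappa(x)$, using a table that does not depend on $g$. Accept it with probability $\langle g,v\rangle^+/(|g||v|)$. This gives the right distribution, and a visit needs $|g|\kappa(x)/\theta_g(x)$ proposals on average.

By Lemma 4.2, the expected number of proposals at $x$, over all walks of this process, is at most
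$$\frac N{w_i}\int\sqrt{2\pi}\,|g|\,\kappa(x)\,\Gamma(dg)\le\frac{N\sqrt{2\pi q}\;2^{i+1}}{w_i}=\mathcal O^*(1).$$
Summing over $x$ and $i$ completes the proof. □

## 6. Minimum multicut.

The demand of Theorem 5.3 joins vertices that are far apart under $\phi$. If $Y$ is a large multiple of $\alpha\,\mathrm{OPT}$, an optimal multicut separates only a small part of this demand. We use this discrepancy to correct $\phi$.

### 6.1. Updating the directions.

We work in a space with one coordinate for each $C\in\mathcal C$ and one extra coordinate. Its dimension is at most $2n$. For a vertex $x$ and a demand $H$, define
$$r_x=\sum_{C\ni x}\frac{e_C}{\sqrt{u(C)}},\qquad A_H=\sum H(x,y)(r_x-r_y)(r_x-r_y)^T.$$
These vanish on the extra coordinate. We write $X\bullet A$ for $\mathrm{tr}(XA)$.

LEMMA 6.1. *(i) If $H(C)\le\lambda u(C)$ for all $C\in\mathcal C$, then $\|A_H\|\le2\gamma\lambda$.*

*(ii) For every partition $\mathcal P$ there is a matrix $X^*\succeq0$ such that $\mathrm{tr}X^*\le4\gamma u(\mathcal P)$, and $X^*\bullet A_H=4H(\mathcal P)$ for all $H$.*

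*Proof.* Each $r_x-r_y$ has at most $2\gamma$ nonzero entries. By Cauchy–Schwarz, $h^TA_Hh\le2\gamma\sum_CH(C)h_C^2/u(C)$ for every vector $h$. This proves (i).

For (ii), view $\mathcal C\cup\{V\}$ as a tree in which the edge from $C$ to its parent $C^+$ has capacity $u(C)$. Fix $S\in\mathcal P$. Take a maximum flow in the tree from the leaves in $S$ to the other leaves. Its supply $b$ has $|b(C)|\le u(C)$ for all $C$, so its value $b(S)$ is at most $\gamma u(S)$ by Theorem 2.1.

Hence some $0/1$ labeling $\chi$ of the tree extends $\mathbf 1_S$ and cuts capacity at most $\gamma u(S)$. Let $h_S$ have entries $\sqrt{u(C)}\,(\chi(C)-\chi(C^+))$. Then $|h_S|^2\le\gamma u(S)$ and $\langle h_S,r_x\rangle=\mathbf 1_S(x)-\chi(V)$. Take $X^*=2\sum_{S\in\mathcal P}h_Sh_S^T$. □

The algorithm is given a guess $\Lambda$ for OPT, with $1\le\Lambda\le n^{O(1)}$. It maintains a signed sum $\Sigma$ of matrices $A_H$, where each $H$ comes from Lemma 2.2 or Theorem 5.3. By Lemma 6.1, these matrices have norm at most some $\omega=\mathcal O^*(1)$, with $\omega\ge1$. Set
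$$\Theta=4\gamma\Lambda,\qquad\eta=\frac1{10\gamma\omega^2},\qquad T=\Big\lceil\frac{10\gamma\ln2n}\eta\Big\rceil,\qquad X=\Theta\,\frac{e^{\eta\Sigma}}{\mathrm{tr}\,e^{\eta\Sigma}}.$$
Let $D(x,y)=(r_x-r_y)^TX(r_x-r_y)$.

LEMMA 6.2. *If $\Sigma$ has at most $T$ terms, we can compute in $\mathcal O^*(m+k)$ time a map $\phi$ from $V$ to the unit sphere of $\mathbf R^q$, with $q=O(\log n)$, such that with high probability, for all $x$ and $y$,*

- *$|\phi(x)-\phi(y)|^2\le2D(x,y)$, and*
- *$|\phi(x)-\phi(y)|\ge1/2$ whenever $D(x,y)\ge2$.*

*Proof.* A product with $\Sigma$ takes $\mathcal O^*(m+k)$ time, and $\|\eta\Sigma\|=\mathcal O^*(1)$. So a Taylor polynomial $M$ of degree $\mathcal O^*(1)$ approximates every eigenvalue of $e^{\eta\Sigma/2}$ within one percent. Using $O(\log n)$ Gaussian vectors, compute an estimate $\zeta$ of $\mathrm{tr}M^2$ within ten percent. The vectors $v_x=\sqrt{3\Theta/(4\zeta)}\,Mr_x$ then satisfy
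$$D(x,y)/2\le|v_x-v_y|^2\le D(x,y).$$

We use random Fourier features [23]. Take independent standard Gaussian vectors $g_1,\dots,g_{q/2}$, and put
$$\phi(x)=\sqrt{2/q}\;\big(\cos\langle g_i,v_x\rangle,\ \sin\langle g_i,v_x\rangle\big)_{i\le q/2}.$$
Computing this needs only the products $Mg_i$.

Now $|\phi(x)-\phi(y)|^2$ is the average over $i$ of $2-2\cos\langle g_i,v_x-v_y\rangle$. Each term is at most $\langle g_i,v_x-v_y\rangle^2$, so the chi-squared tail bound gives the first claim. If $|v_x-v_y|\ge1$, each term has mean at least $2-2e^{-1/2}>3/4$, and Hoeffding's inequality gives the second. □

```
Input:  graph G, capacities u, pairs (s_j,t_j), guess Λ
Output: a multicut, or failure

Compute the family of Theorem 2.1. Set Y ← 8000·α·Λ and Σ ← 0.
for t = 1 to T
    compute φ from Σ                                    (Lemma 6.2)
    apply Lemma 2.2 to the pairs that are not spread, with bound Λ
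    if it returns a demand d
        P_t ← A_d
    else, with E_1 the edge set returned
        apply Lemma 4.1 to φ and Y
        if it returns a map F and an edge set E_2
            round F to an edge set E_3                  (Theorem 3.2)
            Return E_1 ∪ E_2 ∪ E_3.
        compute H from the vector flow                  (Theorem 5.3)
        P_t ← −A_H
    Σ ← Σ + P_t
Return failure.
```

FIG. 6.1. *Approximation algorithm for minimum multicut.*

LEMMA 6.3. *Any edge set returned by the algorithm in Figure 6.1 is a multicut, and its expected capacity is $O(\Lambda\log k)$. If $\Lambda\ge\mathrm{OPT}$, then with high probability the algorithm does not fail.*

*Proof.* The set $E_1$ separates the pairs that are not spread, and $E_2\cup E_3$ separates the others. The expected capacity is at most $\Lambda+Y+O(\sqrt{\log k})\,Y=O(\Lambda\log k)$.

Suppose $\Lambda\ge\mathrm{OPT}$. Let $\mathcal P$ be the partition into components left by an optimal multicut. Take $X^*$ from Lemma 6.1, so that $\mathrm{tr}X^*\le\Theta$. Assume that all the high probability events occur and that all $T$ iterations finish. Write $X_t$ for the matrix $X$ in iteration $t$. We claim that
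$$X^*\bullet P_t\ge X_t\bullet P_t+\Lambda. \tag{6.1}$$

If $P_t=A_d$, every pair of $d$ has $D<2$ by Lemma 6.2, so $X_t\bullet A_d\le2\Lambda$. The partition $\mathcal P$ separates all these pairs, so $X^*\bullet A_d=4\Lambda$.

If $P_t=-A_H$, Lemma 6.2 and Theorem 5.3 give
$$X_t\bullet A_H\ge\frac{Q(H)}2\ge\frac Y{800}=10\alpha\Lambda,\qquad X^*\bullet A_H\le4\alpha\Lambda+\frac Y{1600}=9\alpha\Lambda.$$
This proves (6.1).

The rest is the usual regret bound [2]. The Golden–Thompson inequality and $e^{\eta P_t}\preceq(1+\eta^2\omega^2)I+\eta P_t$ show that iteration $t$ multiplies $\mathrm{tr}\,e^{\eta\Sigma}$ by at most $\exp(\eta\,X_t\bullet P_t/\Theta+\eta^2\omega^2)$. The average $\bar P$ of the matrices $P_t$ therefore satisfies
$$\Theta\lambda_{\max}(\bar P)\le\frac1T\sum_tX_t\bullet P_t+\Theta\Big(\eta\omega^2+\frac{\ln2n}{\eta T}\Big)\le\frac1T\sum_tX_t\bullet P_t+\frac45\Lambda.$$
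The extra coordinate ensures that $\lambda_{\max}(\bar P)\ge0$. So the left side is at least $X^*\bullet\bar P$, which contradicts (6.1). □

### 6.2. Arbitrary capacities.

A bottleneck estimate of the optimum, like the one Fleischer uses for concurrent flow [11], removes the restriction on the capacities.

THEOREM 6.4. *For a connected undirected graph with nonnegative capacities and $k\ge2$ pairs, a randomized algorithm computes in $\mathcal O^*(m+k)$ time a multicut whose capacity is $O(\log k)\,\mathrm{OPT}$ with high probability.*

*Proof.* By binary search, find the least capacity $\beta$ such that the edges of capacity at most $\beta$ form a multicut. If $\beta=0$, return these edges. Otherwise some pair is joined by a path of edges of capacity at least $\beta$, so $\beta\le\mathrm{OPT}\le m\beta$.

Contract the edges of capacity greater than $m\beta$. No optimal multicut uses them. Replace each remaining capacity by $\lfloor mu(e)/\beta\rfloor+1$, an integer between 1 and $m^2+1$. In units of $\beta/m$, this decreases no capacity and raises the optimum by at most $\beta$. It therefore loses a factor of at most 2.

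Run the algorithm of Figure 6.1 for each power of two $\Lambda$ from 1 to twice the total capacity. There are $O(\log n)$ guesses. A run has $T=\mathcal O^*(1)$ iterations, each of expected time $\mathcal O^*(m+k)$. Stop a run if it exceeds ten times the resulting bound on its expected time.

Consider the guess with $\mathrm{OPT}\le\Lambda<2\,\mathrm{OPT}$ in the rounded instance. By Lemma 6.3 and Markov's inequality, its run returns a multicut of capacity $O(\log k)\,\mathrm{OPT}$ with probability at least $1/2$. Repeat all runs $O(\log n)$ times. Return the cheapest multicut found, or all edges if none is found. □

### 6.3. Correlation clustering.

In *weighted correlation clustering*, each edge of an undirected graph has a nonnegative weight and a sign. The task is to partition the vertices so as to minimize the weight of the positive edges between parts plus the weight of the negative edges inside parts.

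COROLLARY 6.5. *With high probability, an $O(\log n)$-approximation for weighted correlation clustering can be computed in $\mathcal O^*(n+m)$ time.*

*Proof.* We use the reduction of Demaine et al. [10]. Keep the positive edges. Replace each negative edge $xy$ by a new vertex $x'$, an edge $xx'$ of the same weight, and the pair $(x',y)$.

The edges that correspond to the disagreements of a clustering form a multicut. Conversely, cluster the vertices by the components that a multicut leaves. Every disagreement then corresponds to a distinct edge of the multicut. The new instance has size $O(n+m)$, so Theorem 6.4 applies. □
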